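# COUPLED CONVEX EPIGRAPHS OF FIXED DIMENSION. NEAR-OPTIMALITY OF PRICE DECOMPOSITION AMONG ALL COMMUNICATION PROTOCOLS

Claude

*Autonomous unpublished manuscript*

Finitely many convex compacta in the unit ball of a fixed dimension $d\ge3$, each known only to its own agent, are coupled by a public closed convex constraint. A solution is assumed to exist. Suppose that $k$ rounds of communication and $B$ bits per agent are allowed, both at least polylogarithmic in $kB$, and that computation is free. Up to logarithmic factors, the least worst-case error is shown to be $k^{-1}B^{-2/(d-2)}$ in the maximum over the blocks, and the power $1+1/p$ of this quantity in the $L^p$ mean. The upper bound is independent of the number of blocks and is attained by a deterministic method in which the agents only maximize linear functions. The lower bound holds for all randomized protocols. An application to state-constrained control problems with convex pointwise epigraphs is given.

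**Keywords:** convex epigraphs, decomposition methods, communication complexity, optimal control

## 1. Introduction

This paper determines how accurately a decentralized procedure can solve the problem

$$
\text{find } w=(w_t)_{t\in T}\in W \quad\text{such that}\quad w_t\in E_t\quad (t\in T). \tag{1}
$$

Here $T$ is a finite set, the *blocks* $E_t$ are convex compacta in the unit ball $\mathbb B$ of $\mathbb R^d$, and the *coupling* $W\subset(\mathbb R^d)^T$ is closed and convex. The coupling is public, whereas $E_t$ is known only to agent $t$. We assume that (1) has a solution. No smoothness or constraint qualification is assumed.

The basic example of a block is the truncated epigraph

$$
E_t=\{(F_t(x),y):\ x\in X_t,\ J_t(x)\le y\le\bar y\}
$$

of a subsystem with output $F_t$ and cost $J_t$. This set may be convex even when the subsystem is not. Maximizing a linear function over it means minimizing a Lagrangian of the subsystem at given *prices*.

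Kryazhimskii (2001) showed that problems with convex epigraphs can be solved globally by averaging Lagrangian minimizers. He stressed (Remark 22 there) that in optimal control each iteration splits into independent finite-dimensional problems, one for each instant of time. Two questions arise. What accuracy can such independent problems deliver when there are arbitrarily many of them? Could the subsystems do better by exchanging information of some other kind?

We answer both for fixed $d\ge3$. With $k$ rounds and $B$ bits per agent, where $\min(k,B)\ge C\log^3(kB)$, the least worst-case $L^p$ mean of the errors $\operatorname{dist}(w_t,E_t)$ is

$$
\Big(\frac{1}{k\,B^{2/(d-2)}}\Big)^{1+1/p}\qquad(1\le p\le\infty) \tag{2}
$$

up to logarithmic factors. One price method attains (2) for all $p$ at once, and no protocol of any kind improves on it by more than such factors. For $d=2$, polylogarithmic communication gives any accuracy. We count communication and subsystem calls, but not the work of the coordinator.

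Price decomposition goes back to Dantzig and Wolfe (1960). The model with private blocks and a public coupling is that of Parshakova *et al.* (2022). Conditional gradient methods close to Kryazhimskii's have the rate $k^{-1/2}$ in a Hilbert norm (Yurtsever *et al.*, 2018). Approximating every block in advance by $n$ half-spaces gives the error $O(n^{-2/(d-1)})$ (Dudley, 1974).

The closest result we know is due to Dong *et al.* (2022), who combine inner and outer approximations with tests at centroids. Their method needs only logarithmically many calls per block on average, but it selects the blocks sequentially. Its iteration bound, like that of interior-point methods, grows with $|T|$.

The informational efficiency of prices is classical for *verifying* a solution (Mount and Reiter, 1974; Nisan and Segal, 2006). Communication bounds for *finding* one were obtained in other models by Tsitsiklis and Luo (1987) and by Dobzinski *et al.* (2014).

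Section 2 states the results. Section 3 shows how a single block can halve its error against an arbitrary coordinator. It uses a projection argument of Bronshtein and Ivanov (1975), and exponential weights on a convex body as in (Bubeck and Eldan, 2015). Section 4 constructs the coordinator, borrowing entropy regularization from online covering (Buchbinder *et al.*, 2014).

Section 5 proves the lower bound by encoding pointer chasing (Nisan and Wigderson, 1993) in problem (1). The sample-then-extract construction (Vadhan, 2004) and the chaining of extractors (Dziembowski and Pietrzak, 2007) are used there. Section 6 returns to optimal control.

## 2. Protocols. Main Results

Fix weights $\alpha_t>0$ with sum 1. For $w\in W$, put $e_t(w)=\operatorname{dist}(w_t,E_t)$, and let $\|e(w)\|_p$ be the $L^p$ norm of these errors with respect to the weights. Constants, including those in $O(\cdot)$, depend only on $d$ unless stated otherwise.

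A *protocol* uses a public board. In each *round*, all agents simultaneously write messages on it, possibly empty ones. The message of agent $t$ is an arbitrary function of $E_t$, the public data $(T,\alpha,W)$ and the earlier contents of the board. The output $w\in W$ is a function of the public data and the final board. A randomized protocol also uses shared random numbers. A *$(k,B)$-protocol* has at most $k$ rounds, and each agent writes at most $B$ bits in total.

A *call* to $E_t$ with price $\psi\in\mathbb R^d$ returns a maximizer of $\langle\psi,\cdot\rangle$ over $E_t$. In a *price method*, agents only make calls and publish the answers. An agent may make several calls in a round. Each price is determined by the board and the agent's previous answers, so everyone can recompute it.

Set $N(\delta)=\delta^{-(d-2)/2}$ for $d\ge3$, and $N(\delta)=\log(2/\delta)$ for $d=2$.

**Theorem 1.** *Let $d\ge2$, $0<\varepsilon'\le\varepsilon\le\delta\le1$ and $\varepsilon\le1/4$. There is a deterministic price method with*

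$$
O\big((\delta/\varepsilon)\log^2(1/\varepsilon')\big)\ \text{rounds}\quad\text{and}\quad O\big(N(\delta)\log^2(1/\varepsilon')\big)\ \text{calls per block}
$$

*which, for every solvable problem (1), returns $w\in W$ such that*

(i) *$e_t(w)\le\varepsilon$ for all $t$;*

(ii) *the blocks with $e_t(w)>\varepsilon'$ have total weight $O(\varepsilon\log^3(1/\varepsilon'))$.*

**Theorem 2.** *Let $d\ge3$, and let $k,B$ be positive integers. There are a set $T$ with equal weights, a polytope $W$ and a number*

$$
\varepsilon\ge\frac{c}{k\,B^{2/(d-2)}\log^3(2k)},\qquad c=c(d)>0,
$$

*with the following property. For every randomized $(k,B)$-protocol, there are a solvable problem (1) and a set $T^*\subset T$ of weight $\varepsilon$ such that, with probability at least $3/4$, the mean of $e_t(w)$ over $T^*$ is at least $\varepsilon$. The size of $T$ is polynomial in $k$ and $B$.*

Let $\mathcal E_p(k,B)$ be the infimum, over randomized $(k,B)$-protocols, of the supremum of $\mathbb E\|e(w)\|_p$ over all solvable problems (1) with block dimension $d$.

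**Theorem 3.** *For $d\ge3$ there is $C=C(d)$ such that, if $k,B\ge2$ and $\min(k,B)\ge C\log^3(kB)$, then*

$$
\log^{-C}(kB)\ \le\ \big(kB^{2/(d-2)}\big)^{1+1/p}\,\mathcal E_p(k,B)\ \le\ \log^{C}(kB)\qquad(1\le p\le\infty).
$$

*One deterministic protocol gives the upper bound for all $p$.*

*Proof.* Theorem 2 and Jensen's inequality give $\mathcal E_p\ge\frac34\varepsilon^{1+1/p}$, which is the lower bound.

For the upper bound, put $l=\log(kB)$ and

$$
\delta=(C'l^3/B)^{2/(d-2)},\qquad \varepsilon=C'l^2\delta/k,\qquad\varepsilon'=\varepsilon^2,
$$

where $C'\ge1$ is large and $C\ge4C'$. Then $\log(1/\varepsilon')\le4l$. Each agent takes the cubic grid of mesh $\varepsilon'/\sqrt d$ and replaces $E_t$ by the convex hull of the grid points within $\varepsilon'$ of $E_t$. This polytope contains $E_t$, and each of its vertices is described by $O(l)$ bits.

Apply Theorem 1 to these polytopes after scaling the problem by $1/2$. For large $C'$, we obtain a $(k,B)$-protocol. Its error is $O(\varepsilon^2+\varepsilon(\varepsilon l^3)^{1/p})$. ■

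**Remark 1.** If $B$ and $k$ have the same order, the optimal uniform error is $k^{-d/(d-2)}$ up to logarithms. For $d=2$, the choice $\delta=\varepsilon=\varepsilon'$ gives uniform error $\varepsilon$ with $O(\log^2(1/\varepsilon))$ rounds and $O(\log^3(1/\varepsilon))$ calls per block.

## 3. Single Block. Halving the Error

Fix $\delta,\varepsilon,\varepsilon'$ as in Theorem 1. We use three known facts. For (a) and (b), see (Lovász and Vempala, 2007); for (c), see (Kannan *et al.*, 1995).

(a) Let a log-concave density have mean $c$ and covariance $\Gamma$. A half-space containing a point $c+\Gamma^{1/2}v$ has probability at least $1/e-|v|$.

(b) Linear images of log-concave laws are log-concave. There is an absolute constant $C_*$ such that every real log-concave $X$ with $\mathbb EX^2\le s^2$, $s>0$, satisfies $\Pr(|X|\ge C_*sR)\le e^{1-R}$ for $R\ge0$.

(c) If the uniform law on a convex body in $\mathbb R^n$ has mean $c$ and covariance $\Gamma$, then the body lies in $\{c+\Gamma^{1/2}v:|v|\le n+1\}$.

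The first lemma is the source of the exponent $d-2$. If a constant factor may be lost, it is enough to approximate sets of dimension $d-1$.

**Lemma 1.** *Let $K\subset R\mathbb B$, $R\ge2$, be a convex compactum with support function $s$. With $O(N(\delta)\log(R/\delta))$ calls to $K$, one can find a set $P$ of prices used in these calls such that $s\le2$ on $P$ and the following holds. If $\langle\phi,z\rangle\le2$ for all $\phi\in P$, then*

$$
\langle\psi,z\rangle\le4+4\sqrt d\,\delta|z|\quad\text{whenever } |\psi|\le1,\ s(\psi)\le1. \tag{3}
$$

*Proof.* Consider every $a=2^{-i}\in[\delta,1]$ and every facet $Q$ of $[-a,a]^d$. Put $U=\{\psi\in Q:s(\psi)\le1\}$. In the hyperplane of $Q$, take the sphere of radius $2\sqrt d\,a$ about the center of $Q$. Choose a $\sqrt{a\delta}$-net on it with $O((a/\delta)^{(d-2)/2})$ points. Altogether, there are $O(N(\delta))$ net points.

For each net point $\xi$, run the center of gravity method in $Q$. Call $K$ at the centroid $\phi$ of the remaining set, and let $x$ be the answer.

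- If $s(\phi)>2$, discard the points with $\langle\psi-\phi,x\rangle>0$. They satisfy $s(\psi)>2$. If $\langle\cdot,x\rangle$ is constant on $Q$, stop, since $U$ is empty.
- If $s(\phi)\le2$, put $\phi$ in $P$ and discard the points with $\langle\psi-\phi,\phi-\xi\rangle>0$. They are farther from $\xi$ than $\phi$ is.

Suppose that $U\ne\emptyset$. Shrink $Q$ by the factor $\delta/(2\sqrt dR)$ about the point of $U$ nearest to $\xi$. On the resulting set, $s\le2$ and $|\cdot-\xi|\le\operatorname{dist}(\xi,U)+\delta$. By (a), one of its points is discarded within $O(\log(R/\delta))$ steps, necessarily by a cut of the second kind. Hence some $\phi\in P\cap Q$ satisfies

$$
|\phi-\xi|\le\operatorname{dist}(\xi,U)+\delta. \tag{4}
$$

Let $\psi\in U$, and let $v$ be a unit vector parallel to $Q$. The ray $\psi+\tau v$ meets the sphere at some $\tau\ge a$. Take a net point $\xi=\psi+\tau v+\zeta$ with $|\zeta|^2\le a\delta$. Then

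$$
|\xi-\psi|\le\tau+\langle v,\zeta\rangle+\frac{|\zeta|^2}{2\tau}\le\langle v,\xi-\psi\rangle+\delta .
$$

With $\phi$ from (4), we get

$$
\langle v,\psi-\phi\rangle\le|\xi-\phi|-\langle v,\xi-\psi\rangle\le2\delta .
$$

Choosing $v$ along the component of $z$ parallel to $Q$ gives $\langle\psi,z\rangle\le2+2\delta|z|$.

Now take any $\psi$ as in (3). If $|\psi|_\infty<2\delta$, the claim is immediate. Otherwise $\psi=\theta\psi'$, where $1\le\theta<2$ and $\psi'$ belongs to one of the sets $U$. This proves (3). ■

We next describe a *phase* of the method for one block $E$. Its input is a point $y\in\mathbb B$ and a number $\eta\in[\varepsilon',2]$ with $\operatorname{dist}(y,E)\le\eta$.

Denote by $O$ the intersection of $\mathbb B$ with all supporting half-spaces of $E$ found so far. This set contains $E$ and can only decrease. Let $E^+$ be the cone of affine functions that are nonnegative on $E$. One call tests whether $\ell\in E^+$. If the test succeeds, then $\ell\ge0$ on $O$ from that moment on. If it fails, we obtain $x\in E$ with $\ell(x)<0$.

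Identify an affine function $\ell$ with $(\ell(y),\nabla\ell)\in\mathbb R^{d+1}$, and put

$$
[\ell]=\ell(y)+2\eta|\nabla\ell|,\qquad G=\{\ell\in E^+:[\ell]\le1\},\qquad D_0=\{\ell:\ \ell(y)\ge-1,\ [\ell]\le1\}.
$$

On $E^+$ we have $\ell(y)\ge-\eta|\nabla\ell|$. Hence $G\subset D_0$, and $[\ell]>0$ for nonzero $\ell\in E^+$. Moreover,

$$
|\ell(z)|\le4/\eta\qquad(\ell\in D_0,\ z\in\mathbb B). \tag{5}
$$

The set $G$ contains the constants $0$ and $1$, and all $\ell$ with $|\ell(y)-1/2|\le1/4$ and $|\nabla\ell|\le1/16$. Also, $\operatorname{vol}D_0=O(\eta^{-d})$. We can therefore fix $\Lambda=C_1\log(1/\varepsilon')\ge\log(4/\varepsilon')$ so that, for every input,

$$
\tau^{d+1}\operatorname{vol}G\ge e^{2-\Lambda}\operatorname{vol}D_0,\qquad\text{where }\tau=\frac{\varepsilon'}{100\Lambda}. \tag{6}
$$

The phase maintains a known convex body $D\supset G$. Initially $D=D_0$.

*Centering.* Given a linear functional $u$ of $\ell$, let $\mu$ be the probability measure on $D$ with density proportional to $e^{-u}$. Let $c$ be its mean and $\Gamma$ its covariance. Test the $2(d+1)$ functions $c\pm\frac1{10}\Gamma^{1/2}\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors. If a test fails at $x$, replace $D$ by $D\cap\{\ell:\ell(x)\ge0\}$ and start again. By (a), each such replacement multiplies

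$$
V=\frac1{\operatorname{vol}D_0}\int_De^{-u(\ell)}\,d\ell
$$

by at most $3/4$.

When all tests succeed, $c\in G$. Writing $\ell(z)=\langle\ell,\hat z\rangle$ with $\hat z=(1,z-y)$, we then have, for $z\in O$,

$$
|\Gamma^{1/2}\hat z|\le10\sqrt{d+1}\,c(z),\qquad \big(\mathbb E_\mu\,\ell(z)^2\big)^{1/2}\le\kappa\,c(z), \tag{7}
$$

where $\kappa=11\sqrt{d+1}$. In particular, $c>0$ on $O$.

Let $X(\ell)$ be a nonnegative linear combination of values of $\ell$ at points of $O$. By (7), $(\mathbb E_\mu X^2)^{1/2}\le\kappa\,\mathbb E_\mu X$. By (b) and the inequality $e^{-x}\le1-x+x^2e^{|x|}$, we have $\mathbb E_\mu e^{-X}\le1-\mathbb E_\mu X+O((\mathbb E_\mu X)^2)$ when $\mathbb E_\mu X$ is small. Hence there is $\gamma=\gamma(d)\in(0,1/4]$ such that

$$
\mathbb E_\mu e^{-X}\le e^{-\mathbb E_\mu X/2}\qquad\text{if }\mathbb E_\mu X\le8\gamma. \tag{8}
$$

*Preparation.* Center with $u=0$, and denote the resulting mean by $h\in G$. By (c), the body $D$ has diameter at most $1/2$ in the Euclidean norm

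$$
|\ell|_*=\frac{|\Gamma^{-1/2}\ell|}{4(d+2)} .
$$

Since $0,1\in G$, every $\ell\in G$ satisfies $|\ell-\ell(y)|_*\le1$.

Give a price $\psi$ the norm $|\langle\psi,\cdot-y\rangle|_*$. By (7), the dual norm of $z-y$ is $O(h(z))$ for $z\in O$. Apply Lemma 1 to $K=E-y$ in coordinates that are orthonormal for these norms. By (5), we may take $R=O(1/\eta)$.

For $\ell\in G$, the price $\psi=-\nabla\ell$ has norm at most 1, and $s(\psi)\le\ell(y)\le1$. Thus (3) gives $\ell(z)\ge-5-O(\delta h(z))$ on the new set $O$. Consequently, there is $M=C_2\delta/\varepsilon\ge5$ such that every $\ell\in G$ satisfies

$$
\ell(z)\ge-M\quad\text{for all } z\in O\text{ with } h(z)\le4/\varepsilon. \tag{9}
$$

Remove from $D$ all functions that violate (9). This requires no calls.

*Steps.* Let $m\ge2$ be the least integer for which

$$
\lambda=\frac{6\Lambda}{m-1}\le\frac\gamma M .
$$

Thus $m=O(\Lambda\delta/\varepsilon)$. At step $j=1,\dots,m$, the block first makes its calls, if any, and then receives an arbitrary point $z^j\in O$. If $h(z^j)>4/\varepsilon$, the phase *aborts*. Put

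$$
u_j(\ell)=\lambda\sum_{i<j}\ell(z^i).
$$

The steps are divided into consecutive *segments*. At the first step $j$ of a segment, the block centers with $u=u_j$. It makes no other calls in the segment. For each step $i$ of the segment, $c_i$ denotes the resulting mean. The segment is *completed* at the first step at which the sum of $\lambda c_i(z^i)$ over the segment reaches $4\gamma$.

The output of the phase is

$$
y'=\frac14y+\frac34\sum_{j=1}^m\frac{2(m-j)}{m(m-1)}z^j. \tag{10}
$$

**Lemma 2.** *A phase makes $O(N(\delta)\Lambda)$ calls, and it does not abort if $\eta\ge\varepsilon$. If it does not abort, then*

(i) $\operatorname{dist}(y',E)\le\eta/2$;

(ii) *for all $x\in E$ and all $\ell\in E^+$ with $\ell(y')+\eta|\nabla\ell|\le1$,*

$$
\ell(x)\le C_3\Lambda\,r(x),\qquad r(x)=\frac1m\sum_{j=1}^m\frac{1+c_j(x)}{1+c_j(z^j)},
$$

*where $C_3=C_3(d)\ge1$.*

*Proof.* The statement about aborting follows from (5).

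For $\ell\in G$, let $G_\ell=(1-\tau)\ell+\tau G\subset G$. By (5), $|u_j|\le48\Lambda/\varepsilon'$ on $G$ for $j\le m+1$. Hence $u_j\le u_j(\ell)+1$ on $G_\ell$, and (6) yields

$$
\frac1{\operatorname{vol}D_0}\int_{G_\ell}e^{-u_j}\ \ge\ e^{1-\Lambda-u_j(\ell)}. \tag{11}
$$

Taking $\ell=0$, we see that $V\ge e^{-\Lambda}$ at all times.

Consider a completed segment with measure $\mu$. Write the increment of $u$ over it as $X'+X''$, where $X''$ comes from the last step. Choose $\theta\in(0,1]$ with $\mathbb E_\mu(X'+\theta X'')=4\gamma$. By (9), $X''\ge-\gamma$ on $D$. Therefore (8) gives

$$
\mathbb E_\mu e^{-X'-X''}\le e^{\gamma}\,\mathbb E_\mu e^{-X'-\theta X''}\le e^{-\gamma}.
$$

So each completed segment multiplies $V$ by at most $e^{-\gamma}$. Initially $V=1$. It follows that $V\le1$ at every centering, that at most $\Lambda/\gamma$ segments are completed, and that centering restarts $O(\Lambda)$ times in total. Together with Lemma 1, this bounds the number of calls.

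Let step $j$ belong to a segment that starts at $j_0$ and has measure $\mu$. Then $X=u_j-u_{j_0}$ satisfies $\mathbb E_\mu X<4\gamma$, so $\mathbb E_\mu e^{-2X}\le1$ by (8). From (11) and the Cauchy–Schwarz inequality,

$$
e^{1-\Lambda-u_j(\ell)}\le\int_{G_\ell}e^{-X}\,d\mu\le\mu(G_\ell)^{1/2}. \tag{12}
$$

In particular, $\Lambda+u_j(\ell)\ge0$.

Let $x\in E$. Every function in $G_\ell$ is at least $\ell(x)/2$ at $x$. By (b) and (7),

$$
\mu(G_\ell)\le\exp\Big(1-\frac{\ell(x)}{2C_*\kappa\,c_j(x)}\Big).
$$

Compare this with (12), and use homogeneity in $\ell$. For all $\ell\in E^+$ and $x\in E$, we obtain

$$
S_j(\ell):=\Lambda[\ell]+u_j(\ell)\ge0,\qquad \ell(x)\le4C_*\kappa\,c_j(x)\,S_j(\ell). \tag{13}
$$

By (10) and the definition of $\lambda$,

$$
\frac1m\sum_{j=1}^mS_j(\ell)=4\Lambda\Big(\ell(y')+\frac\eta2|\nabla\ell|\Big). \tag{14}
$$

Thus $\ell(y')\ge-\frac\eta2|\nabla\ell|$ on $E^+$, and (i) follows by separation.

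To prove (ii), we exclude three sets of steps.

- By (13) and (14), $S_j(\ell)>16\Lambda$ for at most $m/4$ steps.
- The ratio $(1+c_j(x))/(1+c_j(z^j))$ exceeds $4r(x)$ for at most $m/4$ steps.
- We have $c_j(z^j)>7$ for at most $m/4$ steps. Indeed, at most $\Lambda/\gamma\le m/30$ steps complete a segment. Over the other steps, the sum of $\lambda c_j(z^j)$ is at most $4\gamma(\Lambda/\gamma+1)\le5\Lambda$, so at most $5m/42$ of them have $c_j(z^j)>7$.

At any remaining step, $c_j(x)\le32r(x)$ and $S_j(\ell)\le16\Lambda$. Now (13) gives (ii). ■

## 4. Many Blocks. Solution Method

The number $m$ and the coefficients in (10) do not depend on the block. All blocks can therefore run their phases together, with one round per step. In each round, a coordinator chooses a point

$$
z^j\in W,\qquad z^j_t\in O_t\quad(t\in T). \tag{15}
$$

Such a point exists because (1) is solvable. Start from any $y\in W\cap\mathbb B^T$ and $\eta=2$. After each phase, replace $(y,\eta)$ by $(y',\eta/2)$. By convexity, $y$ stays in $W\cap\mathbb B^T$.

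**Theorem 4.** *Let $T$ be any set, possibly infinite, let $W$ be convex, and let (1) be solvable. Take $\varepsilon'=\varepsilon$ and run phases until $\eta\le\varepsilon$. However the points (15) are chosen, the final point $w$ satisfies $e_t(w)\le\varepsilon$ for every $t$. It is a convex combination of the initial point and the points (15). The numbers of rounds and calls are as in Theorem 1.*

*Proof.* There are $O(\Lambda)$ phases, and none of them aborts. Apply Lemma 2(i) to each block in each phase. ■

**Remark 2.** Suppose that a convex functional $\Phi$ is to be minimized over the solutions of (1). Choose the initial point and the points (15) to minimize $\Phi$ over the sets allowed for them, as in the method of Kelley (1960). If these minima are attained, $\Phi(w)$ does not exceed the optimal value.

Part (ii) of Theorem 1 requires a particular coordinator.

*Proof of Theorem 1.* Run phases until $\eta\le\varepsilon'$. Each block runs two copies of every phase, with the same $y_t$, the same points $z^j_t$ and a common set $O_t$.

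The first copy uses $\max(\eta,\varepsilon)$ in place of $\eta$. It never aborts, so Lemma 2(i) proves part (i).

The second copy uses $\eta$. If it aborts, the block never runs a second copy again. A block whose second copy never aborts ends with error at most $\varepsilon'$. Since there are $O(\Lambda)$ phases, it suffices to ensure that the weight of the blocks aborting in any one phase is $O(\varepsilon\Lambda^2)$.

Let $T'$ be the set of blocks that start a second copy in the current phase. Let $h_t$ and $c_{t,j}$ refer to this copy, with $c_{t,j}=0$ at the steps following an abort. Put $b^0_t=1$ and $\beta=2C_3\Lambda^2/m$. At step $j$, let $(z^j,b^j)$ minimize

$$
\sum_{t\in T'}\alpha_t\Big[b_t\log\frac{b_t}{b_t^{j-1}}-b_t-\beta\log\big(1+c_{t,j}(z_t)\big)\Big] \tag{16}
$$

over all $z$ satisfying (15) and all $b_t\ge h_t(z_t)$. This convex problem has a solution, and $b^j_t=\max(b_t^{j-1},h_t(z_t^j))$. By (5), $0\le\log b_t^j\le\Lambda$.

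Fix a solution $w^*$ of (1). We prove by induction that, at the start of each phase,

$$
\sum_{t\in T'}\alpha_th_t(w_t^*)\le2C_3\Lambda. \tag{17}
$$

For $\eta=2$, this follows from (5).

Assume (17). The pair $z=w^*$, $b_t=h_t(w^*_t)$ is feasible in (16). The derivative of (16) at its minimizer towards this pair is nonnegative:

$$
\sum_{t\in T'}\alpha_t\Big[\big(h_t(w_t^*)-b^j_t\big)\log\frac{b^j_t}{b^{j-1}_t}-\beta\Big(\frac{1+c_{t,j}(w^*_t)}{1+c_{t,j}(z^j_t)}-1\Big)\Big]\ge0 .
$$

Let $r_t$ be the mean over $j$ of the last fraction. Sum over $j$, and use (17) and the inequality $b\log(b/a)\ge b-a$. We get

$$
\sum_{t\in T'}\alpha_t\big[b^m_t-1+\beta m(r_t-1)\big]\le\sum_{t\in T'}\alpha_th_t(w^*_t)\log b_t^m\le\beta m .
$$

Since $b_t^m\ge1$ and $r_t\ge0$, it follows that

$$
\sum_{t\in T'}\alpha_tr_t\le2,\qquad\sum_{t\in T'}\alpha_tb^m_t\le1+4C_3\Lambda^2. \tag{18}
$$

For a block that has not aborted, Lemma 2(ii) applies to the function $h_t$ of the next phase. The first inequality in (18) therefore gives (17) for that phase.

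A block that has aborted has $b^m_t>4/\varepsilon$. By the second inequality in (18), such blocks have weight $O(\varepsilon\Lambda^2)$. This proves (ii). The bounds on rounds and calls follow from $m=O(\Lambda\delta/\varepsilon)$ and Lemma 2. ■

## 5. Arbitrary Protocols. Lower Bound

We construct a problem with $k+1$ stages. The data of each stage determine which part of the next stage matters. An accurate solution reveals the whole chain, whereas a protocol can advance by only one stage per round.

Put

$$
L=k+1,\quad \xi=\frac1{24L},\quad \nu=\lceil\log_2(1/\xi)\rceil,\quad B'=\lceil B\log_2(2k+1)\rceil,\quad r=16(B'+1).
$$

On the unit sphere of $\mathbb R^{d-1}$, choose points $v_{1,0},\dots,v_{r,0}$ at mutual distances at least $3\rho$, where $\rho=c_1r^{-1/(d-2)}$ and $c_1>0$ is small. Choose $v_{j,1}$ on the sphere at distance $\rho$ from $v_{j,0}$. Any two of these $2r$ points are at least $\rho$ apart.

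Let $q$ be a prime between $C_4L\nu/\rho^2$ and twice this number, where $C_4\ge160$ is large. Put $Q=q^{d-1}$. Then $r\le Q$ and

$$
q=O\big(kB^{2/(d-2)}\log^3(2k)\big). \tag{19}
$$

Fix $r$ parallel classes of affine hyperplanes in $\mathbb F_q^d$. Let $\mathcal G$ be the set of these $rq$ hyperplanes, and let $j(g)$ be the class of $g$. Each hyperplane has $Q$ points, and two distinct hyperplanes share at most $Q/q$ points. Enumerate the points of each hyperplane, so that a word $\sigma\in\{0,1\}^Q$ assigns a bit $\sigma(a)$ to each of its points $a$.

Finally, choose a set $\Sigma$ of at least $2^{Q/2}$ words at mutual Hamming distances at least $Q/10$. A greedy choice works, since a Hamming ball of radius $Q/10$ has at most $2^{0.47Q}$ elements.

A *table* is an element of $\Sigma^{\mathcal G}$, that is, a word for each hyperplane. A *stage* is a tuple $Y=(Y^1,\dots,Y^\nu)$ of tables. A *state* is an element $s=(g_1,\dots,g_\nu,i)$ of

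$$
\mathcal S=\mathcal G^\nu\times I,\qquad I=\{1,\dots,\lceil\nu Q/\xi^2\rceil\}.
$$

Given a map $\operatorname{Ext}:I\times\Sigma^\nu\to\mathcal S$, define the transition

$$
\Psi(s,Y)=\operatorname{Ext}\big(i,Y^1(g_1),\dots,Y^\nu(g_\nu)\big).
$$

Thus a transition reads one word from each table.

For a set $\mathcal Y$ of stages, let $\Delta(s,\mathcal Y)$ be the total variation distance between the uniform law on $\mathcal S$ and the law of $\Psi(s,Y)$ with $Y$ uniform on $\mathcal Y$. Call $\mathcal Y$ *large* if it is a product of $\nu$ sets of tables, each of density at least $2^{-(B'+1)qQ}$.

We use three lemmas.

**Lemma 3.** *The map $\operatorname{Ext}$ can be chosen so that, for every large $\mathcal Y$, the mean of $\Delta(s,\mathcal Y)$ over $s\in\mathcal S$ is at most $2\xi$.*

*Proof.* Put $n=\lfloor2^{Q/4}\rfloor$. Since $\log(|\mathcal S|/\xi^2)=O(\log^2q)$, we have $|\mathcal S|\le\xi^2n$ if $C_4$ is large.

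Choose the values of $\operatorname{Ext}$ independently and uniformly. Fix an $n$-element set $Z\subset\Sigma^\nu$ and a set $A\subset I\times\mathcal S$. Consider the proportion of pairs $(i,\sigma)\in I\times Z$ with $(i,\operatorname{Ext}(i,\sigma))\in A$. By Hoeffding's inequality, it exceeds the density of $A$ by more than $\xi$ with probability at most $\exp(-2\xi^2|I|n)$. The number of pairs $(Z,A)$ is at most

$$
2^{\nu Qn+|I||\mathcal S|}\le2^{2\xi^2|I|n}.
$$

Hence there is a map $\operatorname{Ext}$ for which $(i,\operatorname{Ext}(i,\sigma))$ is within $\xi$ of uniform whenever $(i,\sigma)$ is uniform on such a set $I\times Z$. The same holds for every law of $\sigma$ with point probabilities at most $1/n$, since such a law is a mixture of uniform laws on $n$-element sets.

Now let $Y$ be uniform on a large set $\mathcal Y$. By subadditivity of entropy, for each $\iota$ the mean over $g$ of the entropy of $Y^\iota(g)$ is at least

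$$
\log_2|\Sigma|-\frac{(B'+1)qQ}{rq}=\log_2|\Sigma|-\frac Q{16}.
$$

Call a value of $Y^\iota(g)$ *heavy* if its probability exceeds $2^{-Q/4}$. Let $\theta_{\iota,g}$ be the total probability of the heavy values. There are at most $2^{Q/4}$ of them, so the entropy of $Y^\iota(g)$ is at most $\log_2|\Sigma|+1-\theta_{\iota,g}Q/4$. Thus the mean of $\theta_{\iota,g}$ over $g$ is at most $1/4+4/Q\le1/2$.

The tables are independent. For fixed $g_1,\dots,g_\nu$, all the words read are heavy with probability $\prod_\iota\theta_{\iota,g_\iota}$. Every other tuple of words has probability at most $1/n$. Redistributing the exceptional mass produces a law with all point probabilities at most $1/n$. The mean of this mass over $g_1,\dots,g_\nu$ is at most $2^{-\nu}\le\xi$, and the lemma follows. ■

Fix this map. Also fix a state $s_0$ with $\Delta(s_0,\mathcal Y)\le2\xi$ for the set $\mathcal Y$ of all stages. Draw stages $Y_1,\dots,Y_L$ independently and uniformly, and put $s_l=\Psi(s_{l-1},Y_l)$.

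The blocks are indexed by the triples $t=(l,\iota,a)$ with $l\le L$, $\iota\le\nu$ and $a\in\mathbb F_q^d$. Define

$$
E_{l,\iota,a}=\operatorname{conv}\Big(\{0\}\cup\big\{(v_{j(g),\,Y_l^\iota(g)(a)},\,1):\ g\in\mathcal G,\ a\in g\big\}\Big)\subset\mathbb R^d. \tag{20}
$$

Thus $qQ$ agents hold parts of each table. We shall scale the problem by $1/\sqrt2$ at the end.

A *path* is any array $\pi=(\sigma_l^\iota)\in\Sigma^{L\nu}$. It determines its own sequence of states, starting at $s_0$, when $\sigma_l^1,\dots,\sigma_l^\nu$ are supplied to $\operatorname{Ext}$ at stage $l$. Let $g_l^\iota(\pi)$ be the $\iota$-th hyperplane in its state before stage $l$. Put

$$
w^\pi_{l,\iota,a}=\begin{cases}(v_{j(g),\,\sigma^\iota_l(a)},\,1)&\text{if } a\in g=g_l^\iota(\pi),\\ 0&\text{otherwise,}\end{cases}
\qquad W=\operatorname{conv}\{w^\pi:\pi\in\Sigma^{L\nu}\}.
$$

The polytope $W$ does not depend on the tables. The *true path* $\pi^*$ consists of the words actually read in computing $s_1,\dots,s_L$. The point $w^{\pi^*}$ solves (1). Let

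$$
T^*=\{(l,\iota,a):\ a\in g^\iota_l(\pi^*)\}.
$$

This set has weight $1/q$.

**Lemma 4.** *Let $w=\sum_\pi\lambda_\pi w^\pi$ be a convex combination with $\lambda_{\pi^*}\le1/2$. Then the mean of $e_t(w)$ over $T^*$ is at least $\sqrt2/q$.*

*Proof.* For $t\in T^*$, write $w_t^{\pi^*}=(v_{j,b},1)$. Put $v=v_{j,b}$, $v'=v_{j,1-b}$ and

$$
f_t(x,x_d)=\langle v',x\rangle-\langle v',v\rangle x_d\qquad(x\in\mathbb R^{d-1},\ x_d\in\mathbb R).
$$

For a unit vector $v''$, we have $f_t(v'',1)=(\rho^2-|v'-v''|^2)/2$. This equals $0$ at $v$ and $\rho^2/2$ at $v'$, and lies in $[-2,0]$ at the other chosen points. Since $(v',1)$ does not occur in (20), $f_t\le0$ on $E_t$. Hence $f_t(w_t)\le\sqrt2\,e_t(w)$.

Let $f_{l,\iota}(w)$ be the mean of $f_t(w_t)$ over those $t\in T^*$ that have the given $l$ and $\iota$. If $g_l^\iota(\pi)\ne g^\iota_l(\pi^*)$, then $f_{l,\iota}(w^\pi)\ge-2/q$. If the two hyperplanes coincide, then $f_{l,\iota}(w^\pi)$ is $\rho^2/2$ times the relative Hamming distance between the corresponding words.

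A path $\pi\ne\pi^*$ uses the true hyperplanes at the first stage where it differs from $\pi^*$. At that stage, some $f_{l,\iota}(w^\pi)$ is at least $\rho^2/20$. Therefore

$$
\sum_{l,\iota}f_{l,\iota}(w)\ge\frac{\rho^2}{20}(1-\lambda_{\pi^*})-\frac{2L\nu}q\ge\frac{2L\nu}q .
$$

Dividing by $\sqrt2L\nu$ proves the lemma. ■

**Lemma 5.** *A deterministic $(k,B)$-protocol can guess $s_L$ from its final board with probability at most $1/4$.*

*Proof.* Let $\Pi_l$ be the board after round $l$. Given the earlier board, each message depends on only one table. Hence the inputs that produce a given $\Pi_l$ form a product of sets, one for each table. Conditionally on $\Pi_l$, the tables are independent and uniform on these sets. For $0\le l\le k$, let $\mathcal Y_l$ be the product of the sets belonging to stage $l+1$.

Each agent has at most $(2k+1)^B\le2^{B'}$ possible records of bits and their times. If all other tables are fixed, the values of one table are therefore divided into at most $2^{B'qQ}$ classes by the board they produce. The class that occurs is that table's factor in the product above. Its density is below $2^{-(B'+1)qQ}$ with probability at most $2^{-qQ}$. Thus $\mathcal Y_l$ fails to be large with probability at most $\nu2^{-qQ}\le\xi$.

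Put $\mathcal F_l=(\Pi_l,Y_1,\dots,Y_l)$. Let $D_l$ be the expected total variation distance between the conditional law of $s_{l+1}$ given $\mathcal F_l$ and the uniform law. Then

$$
D_l=\mathbb E\,\Delta(s_l,\mathcal Y_l),\qquad D_0\le2\xi .
$$

Let $l\ge1$, and condition on $\mathcal F_{l-1}$. The state $s_l$ is now a function of $Y_l$. The set $\mathcal Y_l$ is determined by $\Pi_{l-1}$ and the messages written in round $l$ by the agents of stage $l+1$, so it is a function of $Y_{l+1}$. Hence $s_l$ and $\mathcal Y_l$ are conditionally independent.

It follows that replacing $s_l$ by an independent uniform state changes $\mathbb E\Delta(s_l,\mathcal Y_l)$ by at most $D_{l-1}$. Lemma 3 then gives $D_l\le D_{l-1}+3\xi$. Thus $D_k\le3L\xi=1/8$. A guess based on $\Pi_k$ is correct with probability at most $1/8+1/|\mathcal S|\le1/4$. ■

*Proof of Theorem 2.* Consider a deterministic protocol. Represent its output as a convex combination of the points $w^\pi$ by a fixed rule, and guess the final state of a path of largest weight. The guess is correct if $\lambda_{\pi^*}>1/2$. By Lemma 5, $\lambda_{\pi^*}\le1/2$ with probability at least $3/4$.

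Scale the problem by $1/\sqrt2$, so that the blocks lie in $\mathbb B$. By Lemma 4, the mean error over $T^*$ is then at least $\varepsilon=1/q$ with probability at least $3/4$. For a randomized protocol, averaging over its random numbers yields a fixed choice of tables with the same probability bound. It remains to use (19) and $|T|=L\nu q^d$. ■

**Remark 3.** The vertices in (20) come from a public list of $2r+1$ points. An exact answer to a call can thus be encoded by $O(\log r)$ bits. So can the exact projection of a public point onto a block, by naming at most $d+1$ vertices whose hull contains the projection. Up to logarithmic factors, Theorem 2 therefore also applies to randomized methods that exchange real vectors obtained from $B$ such operations per block.

## 6. Application to Optimal Control (Bilinear and Related Systems)

Consider the system

$$
\dot z^{(i)}=\sum_{j=1}^n\big[a_{ij}(t)z^{(j)}+b_{ij}(t)\varphi_j(t,u^{(j)},z^{(j)})\big]\quad(i=1,\dots,n),\qquad z(t_0)=\bar z, \tag{21}
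$$

on $[t_0,\vartheta]$, with the constraints $u^{(i)}(t)\in U_i$ and $z(t)\in Z$, and the cost

$$
\int_{t_0}^\vartheta\sum_{i=1}^n\omega_i(t,u^{(i)}(t),z^{(i)}(t))\,dt .
$$

Let $J^*$ be the infimum of the cost over the admissible processes, and let $Z_i$ be the $i$-th coordinate projection of $Z$.

**Condition 1.**

(i) The sets $U_i$ are metric compacta, $Z$ is a convex compactum, the coefficients $a_{ij},b_{ij}$ are bounded and measurable, and an admissible process exists.

(ii) The functions $\varphi_i,\omega_i$ are measurable in $t$, continuous in $(u,z)$ and bounded on $[t_0,\vartheta]\times U_i\times Z_i$. Uniformly in $(t,u)$, $\varphi_i$ is Lipschitz in $z$, and $\omega_i$ is Lipschitz in $z$ on bounded sets.

(iii) For an upper bound $\bar y$ of the functions $\omega_i$ on these domains, the sets

$$
E_{t,i}=\{(z,\varphi_i(t,u,z),y):\ u\in U_i,\ z\in Z_i,\ \omega_i(t,u,z)\le y\le\bar y\}
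$$

are convex.

A call to $E_{t,i}$ amounts to minimizing $\psi_1z+\psi_2\varphi_i+\psi_3\omega_i$ over $U_i\times Z_i$, with $\psi_3\ge0$.

**Remark 4.** In the bilinear problem of Kryazhimskii (2001), $\varphi_i=uz$ and $\omega_i=c_i(t)u^2+h_i(t,z)$, where $c_i>0$ and $U_i,Z_i$ are intervals of positive numbers. As in his Theorem 9, part (iii) holds if $z^2\partial_z^2h_i\ge2c_i(\max U_i)^2$ on $Z_i$. Indeed, the Hessian of $(z,q)\mapsto c_iq^2/z^2+h_i$ is then nonnegative definite on the convex set $\{z\in Z_i,\ q/z\in U_i\}$.

**Theorem 5.** *Let Condition 1 hold, and let $k,m\ge2$. With $O(k\log^2(km))$ rounds, $O(m\log^2(km))$ calls for each pair $(t,i)$, and one final pointwise minimization, one obtains a measurable control with values in $\prod_iU_i$ such that*

$$
\max_{t\in[t_0,\vartheta]}\operatorname{dist}(z(t),Z)\le\frac K{km^2},\qquad \text{cost}\le J^*+\frac K{km^2}.
$$

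*Here $z(\cdot)$ is the motion corresponding to this control, and $K$ depends only on the data of the problem.*

*Proof.* Take $T=[t_0,\vartheta]\times\{1,\dots,n\}$ and $d=3$. Let $W$ consist of the triples $(z,q,y)$ of $L^2$ vector functions such that $z(t)\in Z$ and $z$ solves (21) with $q^{(j)}$ in place of $\varphi_j$. Put $\Phi=\int\sum_iy^{(i)}dt$. After a fixed scaling, the blocks lie in $\mathbb B$.

Apply Theorem 4 and Remark 2 with $\delta=m^{-2}$ and $\varepsilon=\delta/k$, imposing the pointwise inclusions almost everywhere. Each set over which $\Phi$ is minimized is bounded, closed and convex in $L^2$. It contains the triple associated with every admissible process. Hence each minimum is attained and is at most $J^*$. Only finitely many exceptional null sets occur. We obtain $(z,q,y)\in W$ with $\Phi\le J^*$ whose components are within $K'\varepsilon$ of $E_{t,i}$ for almost all $t$.

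Choose measurable minimizers $(u^{(i)}(t),\hat z^{(i)}(t))\in U_i\times Z_i$ of the Carathéodory functions

$$
|\hat z-z^{(i)}(t)|+|\varphi_i(t,u,\hat z)-q^{(i)}(t)|+\big(\omega_i(t,u,\hat z)-y^{(i)}(t)\big)_+ .
$$

The minimum values are at most $3K'\varepsilon$ almost everywhere. By Condition 1(ii),

$$
|\varphi_i(t,u^{(i)},z^{(i)})-q^{(i)}|\le K''\varepsilon,\qquad \omega_i(t,u^{(i)},z^{(i)})\le y^{(i)}+K''\varepsilon .
$$

By Gronwall's inequality, the motion corresponding to $u$ differs from $z$ by at most a constant multiple of $\varepsilon$, uniformly in time. Both estimates follow. ■

**Remark 5.** Theorem 2 concerns the worst convex coupling. It does not show that Theorem 5 is optimal for the particular coupling (21).

## References

Bronshtein E.M. and Ivanov L.D. (1975): *The approximation of convex sets by polyhedra.* — Siberian Math. J., Vol.16, pp.852–853.

Bubeck S. and Eldan R. (2015): *The entropic barrier: A simple and optimal universal self-concordant barrier.* — Proc. 28th Conf. Learning Theory.

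Buchbinder N., Chen S. and Naor J. (2014): *Competitive analysis via regularization.* — Proc. 25th ACM-SIAM Symp. Discrete Algorithms, pp.436–444.

Dantzig G.B. and Wolfe P. (1960): *Decomposition principle for linear programs.* — Oper. Res., Vol.8, pp.101–111.

Dobzinski S., Nisan N. and Oren S. (2014): *Economic efficiency requires interaction.* — Proc. 46th ACM Symp. Theory of Computing, pp.233–242.

Dong S., Jiang H., Lee Y.T., Padmanabhan S. and Ye G. (2022): *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity.* — Advances in Neural Information Processing Systems, Vol.35; arXiv:2208.03811.

Dudley R.M. (1974): *Metric entropy of some classes of sets with differentiable boundaries.* — J. Approx. Theory, Vol.10, pp.227–236.

Dziembowski S. and Pietrzak K. (2007): *Intrusion-resilient secret sharing.* — Proc. 48th IEEE Symp. Foundations of Computer Science, pp.227–237.

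Kannan R., Lovász L. and Simonovits M. (1995): *Isoperimetric problems for convex bodies and a localization lemma.* — Discrete Comput. Geom., Vol.13, pp.541–559.

Kelley J.E. (1960): *The cutting-plane method for solving convex programs.* — J. SIAM, Vol.8, pp.703–712.

Kryazhimskii A.V. (2001): *Optimization problems with convex epigraphs. Application to optimal control.* — Int. J. Appl. Math. Comput. Sci., Vol.11, No.4, pp.773–801.

Lovász L. and Vempala S. (2007): *The geometry of logconcave functions and sampling algorithms.* — Random Struct. Algorithms, Vol.30, pp.307–358.

Mount K. and Reiter S. (1974): *The informational size of message spaces.* — J. Econ. Theory, Vol.8, pp.161–192.

Nisan N. and Segal I. (2006): *The communication requirements of efficient allocations and supporting prices.* — J. Econ. Theory, Vol.129, pp.192–224.

Nisan N. and Wigderson A. (1993): *Rounds in communication complexity revisited.* — SIAM J. Comput., Vol.22, pp.211–219.

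Parshakova T., Zhang F. and Boyd S. (2022): *Implementation of an oracle-structured bundle method for distributed optimization.* — arXiv:2211.01418.

Tsitsiklis J.N. and Luo Z.-Q. (1987): *Communication complexity of convex optimization.* — J. Complexity, Vol.3, pp.231–243.

Vadhan S.P. (2004): *Constructing locally computable extractors and cryptosystems in the bounded-storage model.* — J. Cryptology, Vol.17, pp.43–77.

Yurtsever A., Fercoq O., Locatello F. and Cevher V. (2018): *A conditional gradient framework for composite convex minimization with applications to semidefinite programming.* — Proc. 35th Int. Conf. Machine Learning.
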